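# Exact Distributed Economic Dispatch under Persistent Disturbances via Constant-Gain Saddle Point Dynamics

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies distributed economic dispatch with capacity limits when the communication links, load measurements and marginal costs are persistently disturbed. The problem is feasible, the costs are smooth and strongly convex, and the graph is fixed, undirected and connected. For quadratic costs, the algorithm is the saddle point and consensus scheme of Bai, Ye, Sun and Hu, for which semiglobal practical stability was known. For other costs, each marginal cost is linearized at the running average of the generation. If one gain satisfies an explicit bound, then from every initial state with positive multipliers the running average is within $O((R(t)+\log t)/t)$ of the optimal dispatch. Here $R(t)$ is the running maximum of the integrated disturbances and of the marginal cost error. The bound holds for every disturbance path, the gains are constant, and no method can improve the order $R(t)/t$. With a leaderless estimator, no gain condition is needed. Without disturbances, the generation itself converges globally to the exact optimum. For nondegenerate problems with Lipschitz cost curvature and disturbances of Brownian growth, the output agrees up to $O(\log^3 t/t)$ with the centralized solution for the averaged data.**

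***Index Terms*—Distributed control, economic dispatch, saddle point dynamics, consensus algorithms, persistent disturbances.**

## I. Introduction

Economic dispatch allocates a given demand among generators of limited capacity at the least total cost [1]. In a distributed implementation, the allocation is computed from local measurements and from messages sent by neighbors. Both are imperfect, and their errors do not fade as the computation proceeds.

For exact data, many distributed algorithms are available. In [2], Bai, Ye, Sun and Hu combine two consensus estimators with the multiplicative multiplier dynamics of [3]. Their main result [2, Theorem 2] assumes quadratic costs and a generator strictly inside its limits. It states that any given neighborhood of the optimum is reached from any given ball of initial states, once the gains are small enough for that pair. In [4] and [5], exact initialization-free convergence is obtained by nonsmooth penalties and by projections, respectively. Geometric rates over directed or time-varying networks are proved in [6], [7].

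For noisy data, the usual approach is stochastic approximation. In [8], diminishing steps give almost sure convergence with noisy gradients, demands and links over random graphs. Uncertain demand is also treated in [9], and link noise is attenuated by suppression parameters in [10]. For the related consensus optimization problem, decaying gains give an expected rate close to $k^{-1/3}$ in [11]. In [12], noise inside an augmented multiplier is shown to bias primal-dual dynamics, and a recursive estimator is added as a correction. In the centralized setting, averaging combined with diminishing steps is asymptotically efficient [13], [14].

These guarantees under noise rest on a probabilistic model, and the exact ones use gains that tend to zero. Averaging the output of a constant-gain algorithm removes the noise for unconstrained quadratic problems [15], but capacity limits generally destroy this property. In particular, the averaged output of the projected algorithm in [5] can converge to a wrong dispatch under periodic zero-mean disturbances (Section V.A).

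In this paper, it is shown that the dynamics in [2] have no such bias. The contributions are as follows.

1. The error of the averaged generation is bounded, at every time and for every disturbance path, by the accumulated disturbance plus a logarithm, divided by the elapsed time (Theorem 1). The bound is global and allows degenerate active limits. The disturbance term is necessary for every method, and the logarithm is necessary for this one (Proposition 1).
2. Without disturbances, the practical semiglobal conclusion of [2] becomes exact and global, under an explicit condition on one gain (Theorem 2).
3. For nondegenerate problems with Lipschitz cost curvature and disturbances of Brownian growth, the output reproduces the centralized solution for the averaged data up to $O(\log^3t/t)$ (Theorem 3).

To our knowledge, Theorem 1 is the first pathwise error bound of optimal order for a constant-gain dispatch algorithm with capacity limits. The network and constraint classes are narrower than those in [8], since the graph is fixed and the local variables are scalar.

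Several ingredients are borrowed. The use of time averages goes back to Volterra's principle for population dynamics [16]. Linearization at the running average was proposed by Bach and Moulines [15], without a convergence proof, for unconstrained problems. The comparison argument in Appendix B is inspired by Lipschitz estimates for the Skorokhod problem [17], and passivity arguments for consensus-based optimization appear in [18].

Section II collects notation and one cited lemma, and Section III states the problem. Section IV contains the algorithm and the main results. Section V gives three analytical case studies, and Section VI concludes. The longer proofs are in the appendices.

## II. Preliminaries

The vector of ones in $\mathbb R^n$, $n\ge2$, is $\mathbf 1$, and $e_i$ is the $i$th unit vector. The norm $\|\cdot\|$ is Euclidean. The columns of $U\in\mathbb R^{n\times(n-1)}$ form an orthonormal basis of $\mathbf 1^\perp$. For a connected undirected weighted graph, $L$ denotes the Laplacian, $L^\dagger$ its pseudoinverse, and $\ell_2$ its smallest positive eigenvalue. If $A_0$ is a nonzero nonnegative diagonal matrix, then $L+A_0$ is positive definite, and its smallest eigenvalue is denoted by $\ell_0$.

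The following is a case of the strict Kalman–Yakubovich–Popov lemma, which requires no controllability.

**Lemma 1** ([19]). *Let $H$ be Hurwitz, let $G(s)=M(sI-H)^{-1}B$ be square, and let $\mu>0$. If $\frac12(G(\mathrm i\omega)+G(\mathrm i\omega)^*)\prec\mu I$ for all real $\omega$, then there are $Q=Q^T\succ0$ and $c>0$ such that, for all $\psi$ and $p$,*

$$2\psi^TQ(H\psi+Bp)+p^TM\psi-\mu\|p\|^2\le-c(\|p\|^2+\|\psi\|^2).\tag{1}$$

## III. Problem Formulation

Bus $i\in\{1,\dots,n\}$ has a generation $P_{Gi}$, a constant nominal load $P_{Di}$, and limits $P_i^{\min}<P_i^{\max}$. The dispatch problem is

$$\begin{aligned}&\text{minimize }\sum_{i}f_i(P_{Gi}),\\&\text{subject to }\mathbf 1^TP_G=\mathbf 1^TP_D,\quad P_i^{\min}\le P_{Gi}\le P_i^{\max}.\end{aligned}\tag{2}$$

**Assumption 1.** *The communication graph is fixed, undirected and connected.*

**Assumption 2.** *Problem (2) is feasible.*

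**Assumption 3.** *Each $f_i$ is twice continuously differentiable on $[P_i^{\min},P_i^{\max}]$, with $0<\mu\le f_i''\le\bar\mu$.*

Outside its interval, $f_i$ is extended by its second-order Taylor polynomial at the nearest endpoint. The quadratic costs in [2] are unchanged by this extension.

Let $P^*$ be the unique solution of (2), and put $u_i^+=P_i^{\max}-P_i^*$ and $u_i^-=P_i^*-P_i^{\min}$. Since the constraints are affine, there are multipliers $\lambda^*\in\mathbb R$ and $\alpha_i^*,\beta_i^*\ge0$ with

$$f_i'(P_i^*)-\lambda^*+\alpha_i^*-\beta_i^*=0,\qquad\alpha_i^*u_i^+=\beta_i^*u_i^-=0.\tag{3}$$

We choose $\lambda^*$ between $\min_if_i'(P_i^{\min})$ and $\max_if_i'(P_i^{\max})$. This is possible because a multiplier outside this interval puts all generators at the same type of limit, and can then be moved to the nearest endpoint. The multipliers are therefore bounded independently of the load.

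Generator $i$ is called *free* if $u_i^+,u_i^->0$. The problem is called *nondegenerate* if some generator is free and every active limit has a positive multiplier. Neither property is assumed unless stated.

## IV. Main Results

The algorithm and the disturbance model are given in Section IV.A. Global convergence is established in Section IV.B, and the accuracy is compared with that of centralized methods in Section IV.C.

### A. Algorithm Design

*1) Generator Dynamics:* With arbitrary positive constants $k_i,m_{i1},m_{i2}$, agent $i$ runs

$$\dot P_{Gi}=-k_i(g_i-\lambda_i+\alpha_i-\beta_i+v_i),\tag{4a}$$

$$\dot\alpha_i=m_{i1}\alpha_i(P_{Gi}-P_i^{\max}),\qquad\dot\beta_i=m_{i2}\beta_i(P_i^{\min}-P_{Gi}),\tag{4b}$$

$$\dot{\hat P}_i=(P_{Gi}-\hat P_i)/\tau_i,\qquad\dot\tau_i=1,\tag{4c}$$

where

$$g_i=f_i'(\hat P_i)+f_i''(\hat P_i)(P_{Gi}-\hat P_i)$$

and $v_i$ is an error in the marginal cost. The running average $\hat P_i$ is the output. An initial state is *admissible* if all $\alpha_i(0),\beta_i(0),\tau_i(0)$ are positive. The other variables are arbitrary, and the clocks $\tau_i$ need not agree.

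For quadratic costs, $g_i=f_i'(P_{Gi})$. Then (4a) and (4b) are the laws in [2], and (4c) lies outside the feedback loop.

*2) Estimators:* The prices $\lambda_i$ come from one of two estimators. The first is that of [2], in which one agent $q$ maintains the scalar $\lambda_0$:

$$\begin{aligned}\dot z&=-(I+L)z-L\theta+P_D-P_G,&\dot\theta&=Lz,\\\dot\lambda&=-(L+A_0)(\lambda-\lambda_0\mathbf 1),&\dot\lambda_0&=m_0z_q.\end{aligned}\tag{5}$$

It is used with

$$0<m_0<\frac{\mu}{1+\sqrt n\,(\ell_0^{-1}+2\ell_2^{-2})}.\tag{6}$$

The second is the leaderless estimator of [5], which needs no gain condition:

$$\dot\lambda=-L\lambda-L\theta+P_D-P_G,\qquad\dot\theta=L\lambda.\tag{7}$$

*3) Disturbances:* Write either estimator as $\dot\xi=F(\xi,P_G)$. Its disturbed version is

$$\xi(t)=\xi(0)+\int_0^tF(\xi,P_G)\,ds+W(t),\qquad W(0)=0.\tag{8}$$

The signals $W$ and $v$ are arbitrary locally bounded Borel functions. An additive error $w$ in a load measurement or a received message contributes a multiple of $\int_0^tw$ to $W$. White noise and impulses are also covered. The size of the disturbance is measured by

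$$R(t)=\sup_{s\le t}\Big(\|W(s)\|+\|v(s)\|+\Big\|\int_0^sv\Big\|\Big).$$

**Remark 1.** *The variable $P_{Gi}+k_i\tau_if_i'(\hat P_i)$ has derivative $k_i(\lambda_i-\alpha_i+\beta_i-v_i)$. Using it in place of $P_{Gi}$ removes $f_i''$ from the implementation. With this variable and $\xi-W$ as states, the right-hand side is locally Lipschitz in the state, so there is a unique maximal Carathéodory solution.*

The analysis uses only the following properties of the estimators. Let $p=P_G-P^*$.

**Lemma 2.** *Let Assumptions 1–3 hold, and consider (5) under (6), or (7). There is an invertible affine change of coordinates $\xi\mapsto(\eta,\psi,\mathbf 1^T\theta)$, with $\eta$ scalar, such that:*

*(i) The undisturbed estimator keeps $\mathbf 1^T\theta$ constant and reads*

$$\dot\eta=-\kappa\mathbf 1^Tp,\qquad\dot\psi=H\psi+Bp,\qquad\lambda-\lambda^*\mathbf 1=\eta\mathbf 1+M\psi,\qquad\kappa>0.$$

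*(ii) Inequality (1) holds for some $Q\succ0$ and $c>0$.*

*(iii) There is a matrix $D$ such that $\lambda-DF(\xi,P_G)$ is always a multiple of $\mathbf 1$, and $D\xi$ does not depend on the coordinate $\mathbf 1^T\theta$.*

*The linear part of the change of coordinates and $\kappa,H,B,M,Q,c,D$ depend only on the graph, $q$, $A_0$, $m_0$ and $\mu$.*

*Proof.* See Appendix A. □

### B. Global Convergence

Below, $C$ and $c$ denote positive constants that depend only on the graph, $q$, $A_0$, the gains, $\mu$ and $\bar\mu$. Constants denoted by $K$ may also depend on the costs, limits, loads and initial state. None depends on $t$, $W$ or $v$, and their values may change between lines.

**Theorem 1.** *Let Assumptions 1–3 hold. Consider (4) and (8), with either (5) under (6), or (7). For every admissible initial state and every disturbance, the solution exists on $[0,\infty)$ and satisfies*

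$$\|\hat P(t)-P^*\|\le\frac{C\big(R(t)+\log(1+t)\big)+K}{t},\qquad t>0.\tag{9}$$

*One constant $K$ serves for any bounded set of feasible loads and any compact set of admissible initial states. For a fixed nondegenerate problem, (9) also holds without the logarithm, with a different $K$.*

*Proof.* See Appendix B. □

Thus $\hat P(t)\to P^*$ whenever $R(t)=o(t)$. The disturbance need not be small, random, or independent of the state.

**Theorem 2.** *In the setting of Theorem 1, let $W=0$ and $v=0$. Then $P_G(t)\to P^*$ from every admissible initial state. If some generator is free, then also $\lambda\to\lambda^*\mathbf 1$, $\alpha\to\alpha^*$, $\beta\to\beta^*$, and $\xi$ converges. If the problem is nondegenerate and the costs are quadratic, these limits are approached exponentially.*

*Proof.* See Appendix C. □

**Remark 2.** *In [2, Theorem 2], all gains of the saddle point dynamics carry a factor $\delta$, whose allowed range depends on the initial ball and on the accuracy. By (6), a single range of $\delta$ gives exact convergence from all admissible initial states, and only $m_0$ has to be small. Condition (6) is sufficient and is not claimed to be sharp.*

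**Remark 3.** *As in [2], $P_G$ may leave the capacity intervals during the computation. Projecting the output $\hat P$ onto these intervals does not increase the error in (9). Buses without a generator are covered by setting $p_i=0$ there and restricting the sums and extrema in the proofs to the generators.*

### C. Comparison with Centralized Dispatch

**Proposition 1.** *(i) Let $T,r>0$, and let the loads $P_D$ and $P_D+(r/T)e_1$ be feasible. Consider any deterministic method, centralized or not, that learns the load only from measurements on $[0,T]$. For one of these loads and some measurement error with $R(T)\le r$, its dispatch error at time $T$ is at least $r/(2\sqrt n\,T)$.*

*(ii) In the setting of Theorem 2, suppose that generator $j$ is free, and that $u_i^+=\alpha_i^*=0$ for some $i$. Then*

$$\limsup_{t\to\infty}\frac{t\,\|\hat P(t)-P^*\|}{\log t}\ge\frac1{m_{i1}}.$$

*Proof.* (i) The first load with the error $(r/T)e_1$ gives the same measurements as the second load without error. The totals of the two optimal dispatches differ by $r/T$, so these dispatches are at least $r/(\sqrt n\,T)$ apart.

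(ii) We use the notation of Appendix B. If the claim fails, then (12) gives $|E_i|\le a\log t$ for large $t$, with $am_{i1}<1$. By (13), $\alpha_i\ge\alpha_i(0)t^{-am_{i1}}$ for large $t$, while $\beta_i,\alpha_j,\beta_j$ decay exponentially. Hence $N_i-N_j$ grows at least like $t^{1-am_{i1}}$. However, (19)–(21) and (23) give $N_i-N_j=O(\log t)$, a contradiction. □

For nondegenerate problems, the leading error term can be identified. Let $(W_\eta,W_\psi)$ be the $(\eta,\psi)$-components of $W$ under the linear part of the change of coordinates in Lemma 2, and define

$$Z_0(t)=W_\eta(t)/\kappa,\qquad Z(t)=DW(t)+\int_0^tv.$$

Let $P^{[t]}$ solve (2) with total load $\mathbf 1^TP_D+Z_0(t)/t$ and costs $f_i(P_{Gi})+P_{Gi}Z_i(t)/t$.

If $W$ comes only from load errors $w_D$, the formulas in Appendix A give $Z_0=\int_0^t\mathbf 1^Tw_D$ and $DW=0$. In that case, $P^{[t]}$ is exactly what a central operator would compute after averaging all measurements up to time $t$.

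**Theorem 3.** *In the setting of Theorem 1, let the problem be nondegenerate and each $f_i''$ be Lipschitz. Suppose that, for some $K_0$ and all $0\le s\le t$,*

$$\|W(t)-W(s)\|+\Big\|\int_s^tv\Big\|+\|v(t)\|\le K_0\sqrt{(1+t-s)\log(2+t)}.\tag{10}$$

*Then $P^{[t]}$ exists for large $t$, and*

$$\|\hat P(t)-P^{[t]}\|=O(\log^3t/t).$$

*The implied constant may depend on the problem, the algorithm, the initial state and the disturbance.*

*Proof.* See Appendix D. □

## V. Case Studies

The following studies are analytical, and the assumptions of Theorem 1 are in force.

### A. Periodic Disturbances

For bounded periodic errors of zero mean, $R$ is bounded. The error in (9) is then $O(\log t/t)$ for any amplitude and period.

The projected algorithm in [5] does not have this property. It uses (7) together with

$$\dot P_{Gi}=\Pi_i\big(P_{Gi}-f_i'(P_{Gi})+\lambda_i-v_i\big)-P_{Gi},$$

where $\Pi_i$ projects onto the capacity interval. Take $n=2$, $f_i(P)=P^2/2$, intervals $[0,2]$ and $[0,4]$, and $P_D=(3/2,2)$. Then $P^*=(7/4,7/4)$.

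Let $v_2=0$, and let $v_1$ be a zero-mean square wave with values $\pm1$. The equation $\dot x=\Pi_1(2-v_1)-x$ has a periodic solution of mean $3/2$, since its input alternates between $1$ and $2$. Let the first load be measured with the zero-mean error $x-3/2$. Then

$$P_G=(x,2),\qquad\lambda=(2,2),\qquad\theta=0$$

is a solution, and its time average tends to $(3/2,2)\ne P^*$. With the same estimator and disturbances, (4) has error $O(1/t)$, because the problem is nondegenerate.

### B. White and Long-Memory Noise

Let $v=0$, and let $W$ be a Brownian motion with arbitrary covariance. Doob's inequality gives $\mathbb ER(t)^2=O(t)$, so

$$\mathbb E\|\hat P(t)-P^*\|^2=O(1/t).$$

This holds uniformly over bounded sets of feasible loads, including those at which the active limits change.

Condition (10) holds almost surely, by the Gaussian maximal inequality on intervals with integer endpoints and the Borel–Cantelli lemma. Under the other hypotheses of Theorem 3, $\sqrt t(\hat P-P^*)$ therefore has the same limit law as $\sqrt t(P^{[t]}-P^*)$.

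If $W$ is a fractional Brownian motion with Hurst index $\gamma\in(0,1)$, self-similarity gives $\mathbb ER(t)^2=O(t^{2\gamma})$. The mean-square error is then $O(t^{2\gamma-2})$, with the same gains and without knowledge of $\gamma$.

### C. Delayed One-Bit Pulses

Fix $\Delta>0$ and let $v=0$. For each scalar signal $s$ sent over a link, the sender integrates $\dot r=s$ from any $r(0)\in(-\Delta,\Delta)$. When $r$ reaches $\pm\Delta$, it sends the sign and resets $r$ to zero. The receiver replaces $s$ by impulses of weight $\pm\Delta$ at the arrival times. Pulses have arbitrary delays of at most $h$. Let $b(t)<\infty$ count the lost, flipped and spurious pulses up to time $t$.

**Corollary 1.** *There is $h^*>0$, depending only on the data that determine $C$, such that for $h\le h^*$ the pulse times do not accumulate and*

$$\|\hat P(t)-P^*\|\le\frac{C\big(\Delta(1+b(t))+\log(1+t)\big)+K}{t}.$$

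*Proof.* The signed weight sent up to time $t$ differs from $\int_0^ts$ by at most $2\Delta$. At most $1+h\sup_{[0,t]}|s|/\Delta$ pulses are in transit. Hence, on any interval $[0,t]$ with finitely many pulses, the system has the form (8) with

$$R(t)\le C\Big(\Delta(1+b(t))+h\sup_{[0,t]}\|\xi\|\Big).$$

By (18), the supremum is at most $CR(t)+K$. For small $h$, the term containing $R(t)$ is absorbed on the left, which gives $R(t)\le C\Delta(1+b(t))+K$. The signals are therefore bounded on bounded intervals. Consecutive pulses of one signal are at least $\Delta/\sup|s|$ apart, so they cannot accumulate. Theorem 1 now applies. □

Such pulses have been used for optimization in spiking networks [20]. The one-bit dispatch scheme in [21] preserves the balance at every step, but starts from a feasible allocation and is proved to reach only a neighborhood of the optimum. Adaptive quantizers can give faster, linear rates [22], using decoders that track the state of the encoder. Here the decoder has no state, and convergence is exact whenever $b(t)=o(t)$.

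## VI. Conclusion

Saddle point dynamics with multiplicative multipliers, followed by a running average, solve the capacity-constrained dispatch problem exactly under persistent disturbances with $R(t)=o(t)$. The convergence is global, the gains are constant, and the dependence on $R(t)$ has the optimal order. The results concern a fixed undirected graph and constant nominal data, and the local equations (4b) and (4c) are undisturbed. Line flow limits and switching graphs are not covered.

## Appendix A: Proof of Lemma 2

Let $\tilde\theta=\theta-L^\dagger(P_D-P^*)$. Since $\mathbf 1^T(P_D-P^*)=0$,

$$-L\theta+P_D-P_G=-L\tilde\theta-p.$$

*Estimator (5).* Define

$$\zeta=\tfrac1n\mathbf 1^Tz-e_q^TL^\dagger\tilde\theta,\qquad\eta=\lambda_0-\lambda^*+m_0\zeta,\qquad y=(\lambda-\lambda_0\mathbf 1)/m_0,$$

and $\psi=(z,U^T\tilde\theta,y)$. Then $\dot\zeta=-z_q-\frac1n\mathbf 1^Tp$, and therefore

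$$\dot\eta=-\tfrac{m_0}n\mathbf 1^Tp,\qquad\dot y=-(L+A_0)y-z_q\mathbf 1,\qquad\lambda-\lambda^*\mathbf 1=\eta\mathbf 1+m_0(y-\zeta\mathbf 1).$$

This proves (i) with $\kappa=m_0/n$.

The matrix $H$ is block triangular. Its eigenvalues are $-1$, those of $-(L+A_0)$, and the roots of $\chi_\ell(s)=s^2+(1+\ell)s+\ell^2$ for the positive eigenvalues $\ell$ of $L$. Thus $H$ is Hurwitz.

On the eigenspace of $\ell>0$, the transfer functions from $p$ to $z$ and to $L^\dagger\tilde\theta$ are $-s/\chi_\ell$ and $-1/\chi_\ell$. On $\mathbf 1$, they are $-1/(s+1)$ and $0$. Moreover,

$$|\chi_\ell(\mathrm i\omega)|\ge|\omega|,\qquad|\chi_\ell(\mathrm i\omega)|^2\ge(\ell^2-\omega^2)^2+\ell^2\omega^2\ge\tfrac34\ell^4.$$

Hence the frequency responses from $p$ to $z$, $y$ and $\zeta\mathbf 1$ have norms at most $1$, $\sqrt n/\ell_0$ and $1+2\sqrt n/\ell_2^2$. By (6), $\|G(\mathrm i\omega)\|<\mu$, and Lemma 1 gives (ii). For (iii), take $D\xi=-(L+A_0)^{-1}\lambda$, so that $\lambda-DF=\lambda_0\mathbf 1$.

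*Estimator (7).* Take $\eta=\frac1n\mathbf 1^T\lambda-\lambda^*$ and $\psi=(U^T\lambda,U^T\tilde\theta)$. Then (i) holds with $\kappa=1/n$. The eigenvalues of $H$ are the roots of $s^2+\ell s+\ell^2$, so $H$ is Hurwitz.

The matrix $G(s)$ vanishes on $\mathbf 1$ and acts as $-s/(s^2+\ell s+\ell^2)$ on the eigenspace of $\ell>0$. These functions have nonpositive real part on the imaginary axis, so Lemma 1 gives (ii). For (iii), take $D\xi=L^\dagger\theta$, so that $\lambda-DF=\frac1n\mathbf 1\mathbf 1^T\lambda$. □

## Appendix B: Proof of Theorem 1

*Step 1: Error equations.* Put

$$\nu=\alpha-\beta,\quad\nu^*=\alpha^*-\beta^*,\quad E(t)=\int_0^tp,\quad S=\mathbf 1^TE,\quad N(t)=\int_0^t(\nu-\nu^*).\tag{11}$$

With $E_i^0=\tau_i(0)(\hat P_i(0)-P_i^*)$, equations (4c) and (4b) integrate to

$$\tau_i(\hat P_i-P_i^*)=E_i+E_i^0,\tag{12}$$

$$\alpha_i=\alpha_i(0)e^{m_{i1}(E_i-tu_i^+)},\qquad\beta_i=\beta_i(0)e^{-m_{i2}(E_i+tu_i^-)}.\tag{13}$$

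In particular, $E_i\le0$ implies $\alpha_i\le\alpha_i(0)$, and $E_i\ge0$ implies $\beta_i\le\beta_i(0)$. Thus $\min(\alpha_i,\beta_i)\le K$.

Write $g_i-f_i'(P_i^*)=h_ip_i+\rho_i$, where $h_i=f_i''(\hat P_i)\in[\mu,\bar\mu]$ and

$$\rho_i=f_i'(\hat P_i)+f_i''(\hat P_i)(P_i^*-\hat P_i)-f_i'(P_i^*).$$

Then $|\rho_i|\le\bar\mu|\hat P_i-P_i^*|$. As a function of $\hat P_i$, $\rho_i$ is constant on each half-line outside the capacity interval. Hence $|\rho_i|\le K$ as well.

Let $(\eta,\psi)$ now denote the coordinates of the locally absolutely continuous function $\xi-W$. By (3) and Lemma 2, almost everywhere,

$$\begin{aligned}\dot p_i/k_i&=-h_ip_i+\eta+(M\psi)_i-\nu_i+d_i,\\\dot\eta&=-\kappa\mathbf 1^Tp,\qquad\dot\psi=H\psi+Bp+HW_\psi,\end{aligned}\tag{14}$$

where $d=W_\eta\mathbf 1+MW_\psi+\nu^*-\rho-v$. Thus $\|d\|\le CR+K$ and $\eta=\eta(0)-\kappa S$.

*Step 2: A bound on the state.* Let $J=\|p\|^2+\|\psi\|^2$ and

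$$V=\sum_i\Big(\frac{p_i^2}{2k_i}+\frac{\alpha_i}{m_{i1}}+\frac{\beta_i}{m_{i2}}\Big)+\frac{\eta^2}{2\kappa}+\psi^TQ\psi.$$

The derivative of $\alpha_i/m_{i1}+\beta_i/m_{i2}$ is $\nu_ip_i-\alpha_iu_i^+-\beta_iu_i^-\le\nu_ip_i$. The terms $\nu^Tp$ and $\eta\mathbf 1^Tp$ cancel in $\dot V$, so (1) and (14) give

$$\dot V\le-cJ+p^Td+2\psi^TQHW_\psi.\tag{15}$$

This inequality contains no decay in $\eta$, $\alpha$ or $\beta$. Two cross terms supply it.

For the first, let $\phi_i=\kappa\,\mathrm{median}\{0,E_i,S\}$ and $X_1=\sum_i\phi_ip_i/k_i$. The functions $\phi_i$ have the following properties:

- $|\phi_i|\le\kappa|S|$ and $|\dot\phi_i|\le C\|p\|$, since the median is Lipschitz.
- $S\sum_i\phi_i\ge\kappa S^2$. For $S>0$, this follows from $\sum_i\min(\max(E_i,0),S)\ge S$, and the case $S<0$ is symmetric.
- $-\phi_i\nu_i\le K|S|$. Indeed, $\phi_i>0$ forces $E_i>0$ and hence $\beta_i\le\beta_i(0)$, while $\phi_i<0$ forces $\alpha_i\le\alpha_i(0)$.

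Using $\eta=\eta(0)-\kappa S$ in (14), we obtain

$$\dot X_1\le-(\kappa S)^2+\kappa|S|\big(C\sqrt J+CR+K\big)+CJ.$$

Young's inequality and $(\kappa S)^2\ge\frac23\eta^2-2\eta(0)^2$ then give

$$\dot X_1\le-\tfrac12\eta^2+C(J+R^2)+K.\tag{16}$$

For the second, let $\varphi_i=\nu_i/(1+\alpha_i+\beta_i)$ and $X_2=\sum_i\varphi_ip_i/k_i$. Then $|\varphi_i|\le1$, and

$$|\dot\varphi_i|\le\frac{2(|\dot\alpha_i|+|\dot\beta_i|)}{1+\alpha_i+\beta_i}\le C|p_i|+K,$$

$$\varphi_i\nu_i=\frac{(\alpha_i+\beta_i)^2-4\alpha_i\beta_i}{1+\alpha_i+\beta_i}\ge\alpha_i+\beta_i-1-4\min(\alpha_i,\beta_i).$$

Consequently,

$$\dot X_2\le-\sum_i(\alpha_i+\beta_i)+\tfrac18\eta^2+C(J+R^2)+K.\tag{17}$$

Set $Y=J+\eta^2+\sum_i(\alpha_i+\beta_i)$ and $V_\epsilon=V+\epsilon(X_1+X_2)$. Note that $|X_1|+|X_2|\le CY+K$. By (15)–(17), there is $\epsilon>0$, depending only on the constants $C$ and $c$, such that

$$cY-K\le V_\epsilon\le CY+K,\qquad\dot V_\epsilon\le-cY+CR^2+K.$$

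Since $R$ is nondecreasing and $\xi-W$ has a constant coordinate $\mathbf 1^T\theta$, it follows that

$$Y(t)\le CR(t)^2+K,\qquad\|\xi(t)\|\le CR(t)+K.\tag{18}$$

Together with (12), this excludes finite escape times.

*Step 3: Integrated equations.* Let

$$\sigma_i(t)=\int_0^1f_i''\big(P_i^*+s(\hat P_i(t)-P_i^*)\big)\,ds\in[\mu,\bar\mu].$$

The definition of $g_i$, (4c) and (12) give the exact identity

$$g_i-f_i'(P_i^*)=\frac d{dt}\Big[\tau_i\big(f_i'(\hat P_i)-f_i'(P_i^*)\big)\Big]=\frac d{dt}\big[\sigma_i(E_i+E_i^0)\big].$$

By Lemma 2(iii) and (8), there is a scalar function $\Lambda$ with

$$\int_0^t(\lambda-\lambda^*\mathbf 1)=\Lambda(t)\mathbf 1+D\big(\xi(t)-\xi(0)-W(t)\big).$$

Integrating (4a) and the equation for $\eta$ therefore yields

$$\sigma_iE_i+N_i+Z_i=\Lambda+r_i,\qquad S=Z_0+r_0,\tag{19}$$

where $r_0=(\eta(0)-\eta-W_\eta)/\kappa$ and

$$r_i=\big(D(\xi(t)-\xi(0))\big)_i-\frac{p_i(t)-p_i(0)}{k_i}-\big(\sigma_i(t)-\sigma_i(0)\big)E_i^0.$$

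By Lemma 2(iii),

$$\max_{0\le i\le n}|r_i|\le C\big(\|p\|+|\eta+W_\eta|+\|\psi+W_\psi\|\big)+K.\tag{20}$$

Fix $T>0$. By (18) and (20), $|S|$ and all $|r_i-Z_i|$ are at most $CR(T)+K$ on $[0,T]$. Define

$$\pi_i=\frac{\sigma_i^{-1}}{\sum_j\sigma_j^{-1}}\ge\pi_0:=\frac\mu{n\bar\mu},\qquad\bar N=\sum_i\pi_iN_i.$$

Dividing the first equation in (19) by $\sigma_i$ and summing gives $|\Lambda-\bar N|\le CR(T)+K$. Thus, on $[0,T]$,

$$|\sigma_iE_i-(\bar N-N_i)|\le b_T,\qquad b_T=CR(T)+K.\tag{21}$$

*Step 4: A maximum principle.* There is a level $x_T=C\log(1+T)+K$ such that, with $\gamma(t)=1/(1+T)$, on $[0,T]$,

$$E_i\le-x_T\Rightarrow\dot N_i\le\gamma,\qquad E_i\ge x_T\Rightarrow\dot N_i\ge-\gamma.\tag{22}$$

To see this, let $E_i\le-x_T$. By (13), a level of the stated form ensures $\alpha_i\le\gamma$. It also ensures $\beta_i\ge\beta_i^*$, because either $\beta_i^*=0$, or $u_i^-=0$ and $\beta_i\ge\beta_i(0)e^{m_{i2}x_T}$. Hence $\dot N_i=(\alpha_i-\alpha_i^*)-(\beta_i-\beta_i^*)\le\gamma$. The second implication is symmetric.

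Let $\Omega=\max_iN_i-\min_iN_i$, which is locally Lipschitz with $\Omega(0)=0$. Put $\Omega_0=(b_T+\bar\mu x_T)/\pi_0$, and suppose that $\Omega(t)>\Omega_0$.

At a maximizing index $i$, we have $\bar N-N_i\le-\pi_0\Omega$, so (21) gives $E_i<-x_T$. Likewise, $E_j>x_T$ at a minimizing index $j$. By (22), $\dot\Omega\le2\gamma$ almost everywhere on the set where $\Omega>\Omega_0$. Therefore

$$\Omega\le\Omega_0+2\int_0^T\gamma\le\Omega_0+2\quad\text{on }[0,T].$$

Since $|\bar N-N_i|\le\Omega$, (21) yields

$$\|E(T)\|\le C\big(R(T)+\log(1+T)\big)+K.\tag{23}$$

Now (9) follows from (12) and $\tau_i(T)\ge T$.

The constants $K$ involve only the fixed costs and limits, upper bounds on the loads, optimal multipliers and initial state, and positive lower bounds on $\alpha(0),\beta(0)$. This proves the uniformity statement.

Finally, let the problem be nondegenerate and $E_i\le-x$ for a large constant $x$. If $u_i^+>0$, then $\alpha_i\le\alpha_i(0)e^{-m_{i1}u_i^+t}$. If $u_i^+=0$, then $\alpha_i^*>0$ and $\alpha_i\le\alpha_i^*$. As before, $\beta_i\ge\beta_i^*$. With the symmetric argument, (22) holds for a constant level and an exponentially decaying $\gamma$, both independent of $T$. The same maximum principle gives (23) without the logarithm. □

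## Appendix C: Proof of Theorem 2

Here $R=0$. By (18), the state $(p,\eta,\psi,\alpha,\beta)$ is bounded, and so is its derivative. By (9), $\rho$ is square integrable and tends to zero.

As in [2], add logarithmic terms to $V$:

$$V_0=V-\sum_i\Big(\frac{\alpha_i^*}{m_{i1}}\log\alpha_i+\frac{\beta_i^*}{m_{i2}}\log\beta_i\Big).$$

This function is bounded below. By (3), the subtracted sum has derivative $p^T\nu^*$. Since $d=\nu^*-\rho$, (15) gives

$$\dot V_0\le-cJ+\|p\|\|\rho\|.$$

Hence $J$ is integrable, and Barbalat's lemma gives $p\to0$ and $\psi\to0$.

Next, (14) reads $\dot p_i/k_i=\eta-\nu_i+\nu_i^*+o(1)$. The function $\eta-\nu_i+\nu_i^*$ is Lipschitz in time, and its integral over $[t,t+s]$ tends to zero for each fixed $s$. It therefore tends to zero.

By (13) and (23), every multiplier of an inactive limit decays exponentially. If generator $j$ is free, then $\nu_j\to0=\nu_j^*$. Thus $\eta\to0$, and $\nu_i\to\nu_i^*$ for all $i$. Each generator has at least one inactive limit, so $\alpha\to\alpha^*$ and $\beta\to\beta^*$. The convergence of $\xi$ and $\lambda$ follows from Lemma 2.

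For quadratic costs, $(p,\eta,\psi,\alpha,\beta)$ obeys a smooth autonomous system. If the problem is nondegenerate, its Jacobian at the equilibrium is block triangular. The inactive multipliers contribute the negative eigenvalues $-m_{i1}u_i^+$ and $-m_{i2}u_i^-$.

For the remaining block, drop the inactive multipliers from $V$. Replace each active $\alpha_i/m_{i1}$ by $(\alpha_i-\alpha_i^*)^2/(2m_{i1}\alpha_i^*)$, and do likewise for $\beta_i$. The resulting positive definite quadratic form has derivative at most $-cJ$ along this block. If $J\equiv0$, the equation of a free generator gives $\eta=0$, and the other equations give $\nu=\nu^*$. By LaSalle's principle, the block is Hurwitz. The equilibrium is thus locally exponentially stable, and every admissible solution converges to it exponentially. □

## Appendix D: Proof of Theorem 3

Write $l_t=\log(2+t)$. Let $\mathcal F$ be the set of free generators and $\mathcal A$ its complement. By (10) and (23), $E=O(\sqrt{t\,l_t})$ for large $t$. By (13), all multipliers of inactive limits decay exponentially. In particular, $\nu_j$ and $N_j$ are bounded for $j\in\mathcal F$.

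*Step 1: A sharper state bound.* Extend $W$ by zero to negative times, and let $\bar W(t)=\int_{t-1}^tW$. By (10), $W-\bar W$ and $\dot{\bar W}$ are $O(\sqrt{l_t})$.

Take $(\eta,\psi)$ in this step to be the coordinates of $\xi-W+\bar W$. Then (14) holds with $d$ and the forcing of $\psi$ of order $\sqrt{l_t}$, and with an additional term of this order in $\dot\eta$. Fix $j\in\mathcal F$, and replace $X_1$ by $X_3=-\eta p_j/k_j$. Since $\nu_j$ is bounded,

$$\dot X_3\le-\tfrac12\eta^2+CJ+O(l_t).$$

Inequality (17) holds with $O(l_t)$ in place of $CR^2+K$. The additional term in $\dot V$ is at most $\epsilon\eta^2/8+O(l_t)$. Thus $V+\epsilon(X_2+X_3)$ has derivative at most $-cY+O(l_t)$, and $Y=O(l_t)$ as in Appendix B.

It follows that $\dot N=O(l_t)$. The coordinates of $\xi$ itself that appear in (20) are $O(\sqrt{l_t})$, so the remainders in (19) are $O(\sqrt{l_t})$.

Let $\sigma_i^*=f_i''(P_i^*)$. The Lipschitz assumption gives $(\sigma_i-\sigma_i^*)E_i=O(l_t)$. Hence

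$$\sigma_i^*E_i+N_i+Z_i=\Lambda+O(l_t),\qquad\mathbf 1^TE=Z_0+O(l_t).\tag{24}$$

*Step 2: Generators at a limit.* Suppose that $\mathcal A$ is nonempty. Put $s_i=1/\sigma_i^*$ and

$$\Gamma=\mathrm{diag}\{s_i\}-\frac{ss^T}{\mathbf 1^Ts}.$$

This matrix is positive semidefinite, and its kernel is spanned by $\mathbf 1$. Since $\mathcal F$ is nonempty, the principal submatrix $\Gamma_{\mathcal A}$ is positive definite. Eliminating $\Lambda$ from (24) gives

$$E_{\mathcal A}=a-\Gamma_{\mathcal A}N_{\mathcal A}+O(l_t),$$

where $a(t)$ is a fixed linear function of $(Z_0(t),Z(t))$.

If $i\in\mathcal A$ is at its upper limit, then

$$\dot N_i=\alpha_i(0)e^{m_{i1}E_i}-\alpha_i^*-\beta_i,$$

with $\alpha_i^*>0$ and $E_i\beta_i$ bounded. Hence $E_i\dot N_i\ge\frac12\alpha_i^*|E_i|-O(1)$. The lower limit is symmetric, so for some $c_0>0$,

$$E_{\mathcal A}^T\dot N_{\mathcal A}\ge c_0\|E_{\mathcal A}\|-O(1).$$

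Fix a large $T$. Extend $a$ by zero to negative times, and let $\bar a(t)$ be its average over $[t-l_T^2,t]$. By (10), on $[0,T]$,

$$\|a-\bar a\|=O(l_T^{3/2}),\qquad\|\dot{\bar a}\|=O(l_T^{-1/2}).$$

The function $y=\bar a-\Gamma_{\mathcal A}N_{\mathcal A}$ satisfies $y(0)=0$ and $y-E_{\mathcal A}=O(l_T^{3/2})$. Using $\dot N=O(l_T)$, we obtain for large $T$

$$\frac d{dt}\Big(\tfrac12y^T\Gamma_{\mathcal A}^{-1}y\Big)=y^T\Gamma_{\mathcal A}^{-1}\dot{\bar a}-y^T\dot N_{\mathcal A}\le-\tfrac{c_0}2\|y\|+O(l_T^{5/2}).$$

Thus $y=O(l_T^{5/2})$ on $[0,T]$, and $E_{\mathcal A}(T)=O(l_T^{5/2})$.

*Step 3: Comparison.* The perturbations $Z_0/t$ and $Z/t$ are $O(\sqrt{l_t/t})$. Apply the implicit function theorem to the balance equation and the stationarity equations of the free generators. By nondegeneracy, the remaining inequalities in the optimality conditions are strict and persist for large $t$. Hence $P^{[t]}$ exists, has the same active limits as $P^*$, and satisfies $P^{[t]}-P^*=O(\sqrt{l_t/t})$.

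Let $x=t(P^{[t]}-P^*)$. Taylor expansion gives, for some scalar $\Lambda'$,

$$x_{\mathcal A}=0,\qquad\sigma_j^*x_j+Z_j=\Lambda'+O(l_t)\ \ (j\in\mathcal F),\qquad\mathbf 1^Tx=Z_0.$$

By (24) and Step 2, $(E,\Lambda)$ satisfies the same nonsingular linear system up to errors $O(l_t^3)$. Therefore $E-x=O(l_t^3)$. Finally, (12) gives $\hat P-P^*=E/t+O(1/t)$, which proves the theorem. □

## References

[1] A. J. Wood and B. F. Wollenberg, *Power Generation, Operation, and Control*. Wiley, 2012.

[2] L. Bai, M. Ye, C. Sun, and G. Hu, "Distributed economic dispatch control via saddle point dynamics and consensus algorithms," *IEEE Transactions on Control Systems Technology*, vol. 27, no. 2, pp. 898–905, 2019.

[3] H. B. Dürr, E. Saka, and C. Ebenbauer, "A smooth vector field for quadratic programming," in *IEEE Conference on Decision and Control*, 2012.

[4] A. Cherukuri and J. Cortés, "Initialization-free distributed coordination for economic dispatch under varying loads and generator commitment," *Automatica*, vol. 74, pp. 183–193, 2016.

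[5] P. Yi, Y. Hong, and F. Liu, "Initialization-free distributed algorithms for optimal resource allocation with feasibility constraints and application to economic dispatch of power systems," *Automatica*, vol. 74, pp. 259–269, 2016.

[6] J. Zhang, K. You, and K. Cai, "Distributed dual gradient tracking for resource allocation in unbalanced networks," *IEEE Transactions on Signal Processing*, vol. 68, 2020.

[7] M. Zholbaryssov, C. N. Hadjicostis, and A. D. Domínguez-García, "Fast distributed coordination of distributed energy resources over time-varying communication networks," arXiv:1907.07600.

[8] P. Yi, J. Lei, and Y. Hong, "Distributed resource allocation over random networks based on stochastic approximation," *Systems & Control Letters*, vol. 114, pp. 44–51, 2018.

[9] T. T. Doan and C. L. Beck, "Distributed resource allocation over dynamic networks with uncertainty," arXiv:1708.03543.

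[10] W. Wu, S. Liu, and S. Zhu, "Distributed dual gradient tracking for economic dispatch in power systems with noisy information," *Electric Power Systems Research*, 2022.

[11] Y. Wang, M. Wang, and X. Cao, "Noise-robust distributed optimization over directed graphs with row stochastic matrices," arXiv:2609.29481, 2026.

[12] K. Liu, M. Chen, S. Xiong, and Y. Xia, "Equilibrium bias and convergence in augmented primal–dual dynamics with sampled constraints," arXiv:2609.13925, 2026.

[13] B. T. Polyak and A. B. Juditsky, "Acceleration of stochastic approximation by averaging," *SIAM Journal on Control and Optimization*, vol. 30, no. 4, pp. 838–855, 1992.

[14] J. C. Duchi and F. Ruan, "Asymptotic optimality in stochastic optimization," *Annals of Statistics*, vol. 49, no. 1, pp. 21–48, 2021.

[15] F. Bach and E. Moulines, "Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$," in *Advances in Neural Information Processing Systems*, 2013.

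[16] J. Hofbauer and K. Sigmund, *Evolutionary Games and Population Dynamics*. Cambridge University Press, 1998.

[17] P. Dupuis and H. Ishii, "On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications," *Stochastics and Stochastics Reports*, vol. 35, pp. 31–62, 1991.

[18] T. Hatanaka, N. Chopra, T. Ishizaki, and N. Li, "Passivity-based distributed optimization with communication delays using PI consensus algorithm," *IEEE Transactions on Automatic Control*, vol. 63, no. 12, 2018.

[19] A. Rantzer, "On the Kalman–Yakubovich–Popov lemma," *Systems & Control Letters*, vol. 28, no. 1, pp. 7–10, 1996.

[20] C.-N. Chou, K.-M. Chung, and C.-J. Lu, "On the algorithmic power of spiking neural networks," in *Innovations in Theoretical Computer Science*, 2019.

[21] M. Doostmohammadian and S. Pequito, "Low-bit distributed constrained optimization with application to optimal scheduling and allocation," arXiv:2610.24431, 2026.

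[22] N. Michelusi, G. Scutari, and C.-S. Lee, "Finite-bit quantization for distributed algorithms with linear convergence," arXiv:2107.11304.
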